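# The Price of a Single Round in Label Privacy: Near-Optimal Classification Rates under Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification under label differential privacy when there is no curator and each of $n$ users sends one message. The users may hold arbitrary correlated randomness, and privacy must hold against the server together with any $t$ users. Our lower bounds cover shuffling, secure summation and non-interactive secure computation.

Let $1/n\le\varepsilon<1$ and $0<\delta\le n^{-2}$. For the worst class of VC dimension $d\ge4\log_2n$, the minimax excess risk is, up to logarithmic factors,
$$\min\Big\{1,\ \sqrt{\tfrac dn}+\tfrac dn\big(\tfrac1\varepsilon+t\big),\ \tfrac1\varepsilon\sqrt{\tfrac dn}\Big\}.$$
Thus about $\sqrt{n/d}$ colluders can be tolerated at the central rate, while $\varepsilon^{-1}\sqrt{n/d}\,\log n$ colluders reduce every protocol to the rate of randomized response.

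For $t\ge n/4$, the matrix mechanism is optimal for every class, within a factor $O(\sqrt{d\log n\log(1/\delta)})$. In this regime we also determine the worst-case rate for every $d$, up to logarithmic factors. For fixed $d$ it is $n^{-1/2}+\min\{(\varepsilon n)^{-2/(d+1)},\ \varepsilon^{-1}n^{-(d+1)/(2d)}\}$. The upper bounds are information-theoretic, and the protocol for small $t$ needs a dealer.

## 1 Introduction

A randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*differentially private* (DP) if $\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$ for all neighboring datasets $D,D'$ and all events $S$ [15]. Under *label DP* the features are public, and neighbors differ in one label [10]. A typical example is an advertiser who knows which advertisements were shown, but should not learn who made a purchase.

For a class of VC dimension $d$, the two extreme trust models are well understood. In the *local* model, users randomize their own labels, and the optimal excess risk is $\Theta(\varepsilon^{-1}\sqrt{d/n})$. Zou, Dalirrooyfard, Liu and Upadhyay [28] show that this persists under approximate privacy. In the *central* model, a curator can run the exponential mechanism on the labelings that the class induces on the features [6, 23]. This gives $\sqrt{d/n}+\tilde O(d/(\varepsilon n))$, which can be smaller by the full factor $1/\varepsilon$.

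Zou et al. close by asking whether intermediate models, such as shuffling or secure multi-party computation, can reach central accuracy without a curator. They suggest the matrix mechanism as a starting point.

If users can interact, general secure computation already gives central accuracy (Remark 13). Much of the appeal of the local model, however, is that a device reports once and goes offline. Some devices may also be controlled by the server. This leads to the following question.

*How accurately can one learn from a single message per user, if $t$ users collude with the server?*

### 1.1 Notations and Problem Definition

**Notations.** The features $X=(x_1,\dots,x_n)$ are public, and user $i$ holds $y_i\in\{\pm1\}$. The subscript $-T$ denotes the coordinates outside $T$. For a class $\mathcal H$, let $\mathcal H_X\subseteq\{\pm1\}^n$ be its set of labelings of $X$. We identify each labeling with a representative hypothesis chosen from $X$ alone.

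The letters $c,C$ denote positive absolute constants, and $\tilde\Theta_\delta$ hides factors polylogarithmic in $n$ and $1/\delta$. **Throughout**, $n$ exceeds an absolute constant, and
$$1\le d\le n,\qquad 1/n\le\varepsilon<1,\qquad 0<\delta\le n^{-2},\qquad 0\le t<n .$$
The lower bounds also hold for $\delta=0$. Classes satisfy the usual measurability conditions for uniform convergence.

**Definition 1 (One-message protocol).** A dealer, who sees no labels, draws $(r_0,r_1,\dots,r_n)$ from an arbitrary joint distribution. User $i$ receives $r_i$ and sends $m_i=\mathrm{Enc}_i(y_i,r_i)$. The server outputs $\mathrm{Dec}(r_0,m_1,\dots,m_n)$. The distribution and all maps may depend on $X$.

The protocol is *$(\varepsilon,\delta,t)$-private* if, for every $X$ and every $T\subseteq[n]$ with $|T|\le t$, the view $(r_0,r_T,m_{-T})$ is $(\varepsilon,\delta)$-DP as a function of $y_{-T}$.

This is the communication model of non-interactive secure computation [4]. It includes all non-interactive local protocols, and protocols with correlated noise.

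**Definition 2 (Robust shuffling and summation, after [3]).** There is no dealer, and users have public coins and independent private coins. In a *shuffle* protocol, each user sends any number of messages at once, and the server sees the multiset of all messages. In a *summation* protocol, it sees their sum in an abelian group.

The protocol is *$t$-robust* if, for every $X$ and $|T|\le t$, the public coins and the aggregate of the messages from outside $T$ are jointly $(\varepsilon,\delta)$-DP in $y_{-T}$.

**Task.** The examples are i.i.d. from $\mathcal P$, and $R(h)=\Pr_{\mathcal P}[h(x)\ne y]$. Define
$$\mathcal R_t(\mathcal H)=\inf\ \sup_{\mathcal P}\ \mathbb E\Big(R(\hat h)-\inf_{h\in\mathcal H}R(h)\Big)_+,\qquad \mathcal R_t(d)=\sup_{\mathrm{VC}(\mathcal H)\le d}\mathcal R_t(\mathcal H).$$
The first infimum is over $(\varepsilon,\delta,t)$-private one-message protocols, whose output $\hat h$ may be any classifier. Our own protocols output members of $\mathcal H$.

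### 1.2 Our Contribution

Table 1 summarizes the rates. **Every lower bound below also holds for $t$-robust shuffle and summation protocols**, with no limit on communication.

**Table 1: Worst-case excess risk beyond $\sqrt{d/n}$, up to logarithmic factors and truncation at 1.**

| Model | Regime | Privacy penalty | Ref |
|---|---|---|---|
| Central | all $d$ | $\frac d{\varepsilon n}$ | [6, 10, 23] |
| Local | all $d$ | $\frac1\varepsilon\sqrt{d/n}$ | [28] |
| One message | all $t$, $d\ge4\log_2n$ | $\min\{\frac dn(\frac1\varepsilon+t),\ \frac1\varepsilon\sqrt{d/n}\}$ | **Thm 3** |
| One message | $t\ge n/4$, all $d$ | $\sqrt d\min\{(\varepsilon n)^{-\frac2{d+1}},\ \frac1\varepsilon n^{-\frac{d+1}{2d}}\}$ | **Thm 5** |
| Shuffle or summation | $n/4\le t\le n/2$, all $d$ | as in the previous row | **Thm 5** |

#### 1.2.1 On the Number of Colluders

**Theorem 3 (Rate for every coalition size).** *If $d\ge4\log_2n$, then*
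$$\mathcal R_t(d)\ge c\min\Big\{1,\ \sqrt{\frac dn}+\frac dn\Big(\frac1\varepsilon+\frac t{\log n}\Big),\ \frac1\varepsilon\sqrt{\frac dn}\Big\}.$$
*For every $d$,*
$$\mathcal R_t(d)\le C\min\Big\{1,\ \sqrt{\frac dn}+\frac{d\log n}n\Big(\frac{\log(1/\delta)}\varepsilon+t\Big),\ \frac1\varepsilon\sqrt{\frac dn}\Big\}.$$

For such $d$, tolerating $t$ colluders costs about as much as central privacy with parameter $1/t$, until randomized response becomes the better option. Once $t\ge\varepsilon^{-1}\sqrt{n/d}\,\log n$, the rate equals the local rate up to a *constant* factor. A vanishing fraction of the users can therefore remove the entire benefit of the setup. The attack runs in polynomial time (Remark 16).

#### 1.2.2 On the Optimality of the Matrix Mechanism

Let $\gamma_2(A)$ be the minimum, over factorizations $A=\mathbf L\mathbf R$, of the largest Euclidean row norm of $\mathbf L$ times the largest Euclidean column norm of $\mathbf R$. For a matrix $D$ with rows $D_h$, define the norm
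$$\|D\|_\varepsilon=\min_A\Big\{\frac{\gamma_2(A)}\varepsilon+\max_h\|D_h-A_h\|_1\Big\}.$$
The two terms are the noise and the bias of a matrix mechanism for the queries $D$.

Fix $h_0\in\mathcal H$. Let $H_X$ be the matrix with rows $h-h_0$ for $h\in\mathcal H_X$, and put $\Gamma(\mathcal H)=\max_X\|H_X\|_\varepsilon$.

**Theorem 4 (Every class).** *If $\mathrm{VC}(\mathcal H)=d$ and $t\ge n/4$, then*
$$c\Big(\sqrt{\frac dn}+\frac{\Gamma(\mathcal H)}n\Big)\le\mathcal R_t(\mathcal H)\le C\Big(\sqrt{\frac dn}+\sqrt{d\log n\log(1/\delta)}\ \frac{\Gamma(\mathcal H)}n\Big).$$
*The matrix mechanism attains the upper bound. For $t\le n/2$, it can be run as a $t$-robust shuffle or summation protocol.*

**Theorem 5 (Every VC dimension).** *Let $t\ge n/4$ and $\rho=\min\{(\varepsilon n)^{-2/(d+1)},\ \varepsilon^{-1}n^{-(d+1)/(2d)}\}$. Uniformly in $d$,*
$$\mathcal R_t(d)=\tilde\Theta_\delta\Big(\min\Big\{1,\ \sqrt{d/n}+\sqrt d\,\rho\Big\}\Big).$$
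*For $n/4\le t\le n/2$, this is also the minimax rate of $t$-robust shuffle and summation protocols.*

For fixed $d$, and ignoring logarithms, privacy is therefore free exactly when $\varepsilon\ge n^{-1/(2d)}$. The corresponding threshold is $n^{-1/2}$ in the central model and a constant in the local model. Shuffling matches the central rate for $d=1$, and already falls short of it for $d=2$.

#### 1.2.3 On Regression

The linear regression algorithm of [28, Algorithm F.4] post-processes a noisy linear function of the labels. Summation over the reals runs it against $n/2$ colluders with twice the noise variance. For sparse regression, the $1/(n\varepsilon^2)$ scaling of the local model returns.

**Corollary 6.** *Let $k\ge1$ and $t\ge2\log_2n$. There is an isotropic feature distribution in dimension $kn^4$ with the following property. For every $(\varepsilon,\delta,t)$-private one-message estimator, some distribution of $\pm1$ labels with $k$-sparse regression function $\langle\theta^*,\mathbf x\rangle$ has*
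$$\mathbb E\|\hat\theta-\theta^*\|_2^2\ge c\min\Big\{1,\ \frac{k^2t^2}{n^2},\ \frac{k\log n}{n\varepsilon^2}\Big\}.$$

### 1.3 Technical Overview

**Replaying the protocol (all lower bounds).** A coalition can recompute its messages with other labels, and rerun the server on the same honest messages. Suppose that the honest labels are uniform, and that the coalition is a random $\tau$-fraction of the users. By choosing its labels, it can make the dataset distributed exactly as one with any bias vector in $[-\tau,\tau]^n$.

It does this once for each hypothesis $h$, with a bias in the direction of $h$. At some strength of the bias, an accurate learner must be sensitive to the correlation between $h$ and the honest labels. Each rerun thus answers a different query about the same labels. Combining the answers predicts individual labels better than privacy allows.

**A stable exponential mechanism (Theorem 3).** We sample the exponential mechanism by a race of exponential clocks, at inverse temperature $O(1/t)$. Whatever labels $t$ users choose, only the first few clocks can win. We show that these clocks and their exact values can all be released privately.

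**Duality and chaining (Theorems 4 and 5).** A dual certificate for $\|H_X\|_\varepsilon$ supplies the bias vectors that the replay argument needs. Haussler's packing theorem bounds this norm for every VC class. Hyperplanes over finite fields show that the bound is tight up to logarithms.

## 2 Conclusion and Limitations

With one message per user and a constant fraction of colluders, no setup substantially improves on the matrix mechanism, in the sense of Theorem 4. For the worst classes with $d\ge4\log_2n$, none improves on randomized response by more than a constant factor.

Several limitations remain. The protocol for small $t$ uses a dealer and keys of exponential size, and we do not know whether robust shuffling can match it. The upper bounds other than randomized response need $\delta>0$. We have not determined the rate when $d$ is fixed and $t$ is polynomially smaller than $n$. Finally, the bounds for an individual class differ by a factor $\sqrt{d\log n\log(1/\delta)}$.

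## A Preliminaries

**Fact 7 (VC theory [1, 18]).** *Let $\mathrm{VC}(\mathcal H)=d$.*

1. *$|\mathcal H_X|\le(n+1)^d$.*
2. *The expected largest deviation between empirical and true risk over $\mathcal H$ is at most $C\sqrt{d/n}$.*
3. *Every learner has expected excess risk at least $c\sqrt{d/n}$ for some distribution.*
4. *If a set of labelings of $m$ points by $\mathcal H$ has pairwise Hamming distances at least $\eta m$, where $0<\eta\le1$, then its size is at most $e(d+1)(2e/\eta)^d\le(30/\eta)^d$.*

**Fact 8 (Gaussian mechanism [15]).** *Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$-sensitivity $s$ is $(\varepsilon,\delta)$-DP if $\sigma\ge s\sqrt{2\ln(1.25/\delta)}/\varepsilon$.*

**Fact 9 (Split and mix [20]).** *Fix a finite abelian group and $\zeta>0$. Let each of at most $n$ users split an input into sufficiently many uniformly random additive shares. For any two input tuples with the same sum, the multisets of all shares are within total variation distance $\zeta$.*

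**Fact 10 (Standard inequalities).** *A binomial variable $Z$ satisfies $\Pr[Z\ge u]\le2^{-u}$ for $u\ge6\mathbb EZ$. For independent uniform signs $z_i$, Khintchine's inequality gives $\|v\|_2\le\sqrt3\,\mathbb E|\langle v,z\rangle|$. For i.i.d. $x_i$ and a bounded function class $\mathcal G$, symmetrization and contraction [21] give*
$$\mathbb E\sup_{g\in\mathcal G}\sum_i|g(x_i)|\le n\sup_{g\in\mathcal G}\mathbb E|g(x)|+2\,\mathbb E\sup_{g\in\mathcal G}\sum_iz_ig(x_i).$$

## B Auxiliary Results

We write a learner as a deterministic function $F(y;r)$ of the labels and a random seed. Both $F$ and the law of $r$ may depend on $X$.

**Definition 11.** The *residual function* of $T\subseteq[n]$ is the map $\Phi_T:z\mapsto F(z,y_{-T};r)$ on $\{\pm1\}^T$ [4, 17]. The learner is *residually private* if, for every $X$ and $|T|\le t$, the random function $\Phi_T$ is $(\varepsilon,\delta)$-DP in $y_{-T}$.

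**Lemma 12.**

*(a) The output of an $(\varepsilon,\delta,t)$-private one-message protocol, or of a $t$-robust shuffle or summation protocol, is computed by a residually private learner.*

*(b) A residually private learner with finitely many outputs for each $X$ is computed by an $(\varepsilon,\delta,t)$-private one-message protocol.*

*Proof.* (a) Let $r$ consist of all the randomness in the protocol. From $r_T$, the coalition can compute its messages for any $z$. It combines them with the honest messages, or with their aggregate, and runs the server. Thus $\Phi_T$ is a post-processing of a private view. In Definition 2, the private coins of $T$ and of the server are independent of that view, so they can be adjoined to it.

(b) We use an encrypted truth table, as in [4, 19]. Encode the outputs in $\mathbb Z_N$. The dealer draws $r$, uniform signs $\pi\in\{\pm1\}^n$, and independent uniform keys $k_i(z)\in\mathbb Z_N$ for $i\in[n]$ and $z\in\{\pm1\}^n$. The server receives the table
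$$\mathsf{tab}(z)=F(z\circ\pi;r)+\sum_ik_i(z),$$
where $\circ$ is the coordinatewise product. User $i$ receives $\pi_i$ and $k_i$. It sends $z_i^*=y_i\pi_i$, together with the keys $k_i(z)$ for all $z$ with $z_i=z_i^*$. The server decrypts $\mathsf{tab}(z^*)$.

In the coalition's view, $\pi_T$, $z^*_{-T}$ and the known keys are uniform and independent of $r$. If $z_{-T}\ne z^*_{-T}$, then $\mathsf{tab}(z)$ is masked by an unrevealed key used nowhere else. Every other entry equals $\Phi_T(z_T\circ\pi_T)$ plus known keys. The view can therefore be sampled from $\Phi_T$ alone. ∎

**Remark 13 (A second round).** Suppose that the users first publish $z^*$, and then send only $k_i(z^*)$. A coalition that follows the protocol learns only $F(y;r)$. Two rounds therefore give the central rate for every $t$, as in [19].

We will also use the following consequence of privacy. Let $u$ be a uniform sign, and let $\psi\in[-1,1]$ be $(\varepsilon,\delta)$-DP in $u$. Then
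$$|\mathbb E[u\psi]|\le\tfrac\varepsilon2\,\mathbb E|\psi|+\delta. \tag{1}$$
To see this, let $g$ be the positive or negative part of $\psi$, and put $g_\pm=\mathbb E[g\mid u=\pm1]$. The inequalities $g_\pm\le e^\varepsilon g_\mp+\delta$ give $|g_+-g_-|\le\tanh(\varepsilon/2)(g_++g_-)+\delta$. Divide by two, and add the bounds for the two parts.

## C Related Works

**Label privacy.** Chaudhuri and Hsu [10] and Beimel et al. [6] study central label-private learning. Zhao et al. [27] give nonparametric rates in the local and central models, and Chua et al. [12] treat local convex optimization. The local lower bound of [28] uses the independence of the users' randomizers, which is unavailable here. It holds for every class, whereas Theorem 4 shows that the one-message rate depends on more than the VC dimension.

**Shuffling and aggregation.** The closest lower bounds are those of Balcer et al. [3] and Cheu and Ullman [11]. They reduce shuffle protocols that tolerate a constant fraction of dropouts to pan-private algorithms. We borrow from them the idea of mixing informative and uninformative examples. Recent work treats sparse regression under shuffling [26], and selection through federated interfaces [2].

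These results protect whole records, and they do not transfer to public features. For example, the exponential lower bound for parities in [11] fails under label privacy, where randomized response has polynomial sample complexity. Without robustness, one round of shuffling can emulate general computation [7], and two rounds suffice with an honest majority [5].

**Secure computation.** Leakage of the residual function is known to be unavoidable without interaction [4, 17]. Private sums with distributed noise or a dealer go back to [14, 25]. Our contribution is to determine the statistical cost of this leakage as a function of $t$.

**Techniques.** Expressing a derivative as a correlation with individual records is the idea behind fingerprinting and tracing attacks [8, 9]. Edmonds et al. [16] use approximate $\gamma_2$ norms and duality for non-interactive local privacy of whole records, and Theorem 4 follows that plan. Muthukrishnan and Nikolov [24] use packing decompositions and discrepancy for central range counting, where the same type of exponent appears. Releasing the gaps between the top noisy scores was studied in [13].

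## D Hardness of Learning from One Message

By Lemma 12(a), it suffices to prove lower bounds for a residually private learner $F$.

### D.1 The Replay Inequality

Fix $X$, a set $I\subseteq[n]$, and the labels outside $I$. For $\mu\in[-1,1]^I$, let $\mathbb E_\mu$ denote expectation over the seed and over independent labels with means $\mu_i$, $i\in I$.

**Lemma 14.** *Suppose that $t\ge2\log_2n$, $0<\tau\le1/2$ and $6\tau|I|\le t$. Let $v_1,\dots,v_M\in[-1,1]^I$, let $w$ be a probability vector, and let $f_1,\dots,f_M$ be $\{0,1\}$-valued functions of the output. Put*
$$p(s)=\sum_aw_a\,\mathbb E_{sv_a}f_a(F).$$
*For each $|s|\le\tau$, there is a random $B\in\{0,1\}^M$ with $\mathbb E\sum_aw_aB_a=p(s)$ and*
$$|p'(s)|\le\varepsilon\,\mathbb E\Big\|\sum_aw_aB_av_a\Big\|_1+\frac4n.$$

*Proof.* Draw the following independently:

- the seed $r$;
- a set $T$ containing each $i\in I$ independently with probability $\tau$;
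- a uniform $u\in\{\pm1\}^I$;
- for each $a$, a vector $z^a\in\{\pm1\}^I$ with independent coordinates of means $sv_{a,i}/\tau$.

Let $y^a$ agree with $z^a$ on $T$ and with $u$ on $I\setminus T$. Put $B_a=f_a(F(y^a;r))$ and $\psi=\sum_aw_aB_av_a$. For each $a$, the coordinates of $y^a$ are independent with means $sv_a$. Hence $\mathbb E\sum_aw_aB_a=p(s)$.

The function $q_a(\mu)=\mathbb E_\mu f_a(F)$ is affine in each coordinate. So $\partial_iq_a$ is half the difference between its values at $\mu_i=1$ and $\mu_i=-1$. Given $i\notin T$, the label $y_i^a=u_i$ is uniform, and the other coordinates keep their law. Therefore
$$\partial_iq_a(sv_a)=\mathbb E[u_iB_a\mid i\notin T].$$
The chain rule now gives
$$p'(s)=\frac1{1-\tau}\sum_{i\in I}\mathbb E\big[\mathbf 1\{i\notin T\}\,u_i\psi_i\big].$$

Condition on all $z^a$, on $u_{-i}$, and on a set $T$ with $i\notin T$ and $|T|\le t$. Then $B_a=f_a(\Phi_T(z_T^a))$, so $\psi_i\in[-1,1]$ is a function of $\Phi_T$. It is therefore private in $u_i$, and (1) applies.

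By Fact 10, $\Pr[|T|>t]\le2^{-t}\le n^{-2}$. It follows that
$$|p'(s)|\le2\sum_{i\in I}\Big(\frac\varepsilon2\,\mathbb E|\psi_i|+\delta+n^{-2}\Big)\le\varepsilon\,\mathbb E\|\psi\|_1+\frac4n.\qquad∎$$

### D.2 Large Classes (Lower Bound in Theorem 3, and Corollary 6)

Let $M=n^4$ and $J\ge1$. A feature is a uniform pair $(j,\xi)\in[J]\times\{\pm1\}^M$. For $\mathbf a\in[M]^J$, define $h_{\mathbf a}(j,\xi)=\xi_{a_j}$. Draw $\mathbf a$ uniformly, and let $\mathbb E[y\mid x]=\alpha h_{\mathbf a}(x)$, where
$$\alpha=\min\Big\{\frac12,\ \frac{tJ}{24n},\ \frac1{5\varepsilon}\sqrt{\frac{J\ln n}n}\Big\}.$$

**Lemma 15.** *If $t\ge2\log_2n$, then for every $j$, every estimate $\hat a_j$ computed from the output of $F$ satisfies $\Pr[\hat a_j\ne a_j]\ge1/3$.*

*Proof.* Let $I$ be the set of users whose first feature coordinate is $j$, and put $m=|I|$. Given $I$, the vectors $v_a=(\xi_{i,a})_{i\in I}$ consist of independent uniform signs.

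Call $X$ *good* if $m\le4n/J$ and every nonempty $S\subseteq[M]$, of size $b$, satisfies
$$\Big\|\sum_{a\in S}v_a\Big\|_1\le\sqrt{2bm\big(m+3b\ln(eM/b)\big)}. \tag{2}$$
The left side is a maximum of $2^m$ sums of $bm$ independent signs. There are at most $(eM/b)^b$ sets of size $b$. By Hoeffding's inequality, (2) fails for some $S$ with probability at most
$$\sum_{b=1}^Me^{-2b\ln(eM/b)}\le M(eM)^{-2}\le1/M.$$
Markov's inequality for $m$ then shows that $X$ is good with probability at least $3/4-1/M\ge2/3$.

Fix a good $X$ and the labels outside $I$. The index $a_j$ remains uniform. Apply Lemma 14 with $\tau=\alpha$, uniform weights, and $f_a=\mathbf 1\{\hat a_j=a\}$. Then $p(0)\le1/M$, and $p(\alpha)$ is the conditional probability of success. It suffices to show that $p(\alpha)<1/2$.

Let $\phi(u)=u\sqrt{\ln(e/u)}$, with $\phi(0)=0$. This function is increasing and concave on $[0,1]$. Apply (2) to $S=\{a:B_a=1\}$ to obtain
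$$\Big\|\frac1M\sum_aB_av_a\Big\|_1\le m\sqrt{2/M}+\sqrt{6m}\ \phi\Big(\frac1M\sum_aB_a\Big).$$
Lemma 14 and Jensen's inequality give
$$p'(s)\le K\phi(p(s))+6/n,\qquad K=\varepsilon\sqrt{24n/J}.$$

Put $P(s)=p(s)+6(\alpha-s)/n$. Then $P(0)\le4/n$ and $P(\alpha)=p(\alpha)$. Wherever $0<P\le1$ on $[0,\alpha]$, we have $P'\le K\phi(P)$, and hence
$$\frac{\mathrm d}{\mathrm ds}\sqrt{\ln(e/P)}=-\frac{P'}{2\phi(P)}\ge-\frac K2.$$
If $p(\alpha)\ge1/2$, then $P$ crosses the interval $[4/n,1/2]$. Integrating over the crossing gives, for large $n$,
$$\frac{K\alpha}2\ge\sqrt{\ln(en/4)}-\sqrt{\ln(2e)}\ge\frac12\sqrt{\ln n}.$$
But the choice of $\alpha$ gives $K\alpha\le\frac{\sqrt{24}}5\sqrt{\ln n}$, a contradiction. ∎

*Proof of the lower bound in Theorem 3.* It suffices to prove three bounds:
$$\mathcal R_t(d)\ge c\sqrt{\frac dn},\qquad \mathcal R_t(d)\ge c\min\Big\{1,\frac d{\varepsilon n}\Big\},\qquad \mathcal R_t(d)\ge c\min\Big\{1,\frac{dt}{n\log n},\frac1\varepsilon\sqrt{\frac dn}\Big\}.$$
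The first is Fact 7.

The second is the usual central bound, which we recall. Take $d$ equally likely shattered points. Give them independent uniform label means $\pm\alpha_0$, where $\alpha_0=\min\{1,d/(4\varepsilon n)\}$.

By privacy with $T=\varnothing$, changing one label changes any output probability by at most $\varepsilon+\delta\le2\varepsilon$. Reversing the mean at one point can be coupled so that $\alpha_0n/d$ labels change in expectation. It therefore changes output probabilities by at most $1/2$. Each sign is then predicted incorrectly with probability at least $1/4$, and the excess risk is at least $\alpha_0/4$.

If $t<2\log_2n$, the third bound follows from the second. Otherwise take $J=\lfloor d/(4\log_2n)\rfloor\ge d/(8\log_2n)$. The class $\{h_{\mathbf a}\}$ has $M^J\le2^d$ members, so its VC dimension is at most $d$.

For a classifier $\hat h$, put $c_j(a)=\mathbb E_\xi[\hat h(j,\xi)\xi_a]$. Its excess risk is
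$$\frac\alpha{2J}\sum_j\big(1-c_j(a_j)\big).$$
By Bessel's inequality, at most one $a$ has $c_j(a)>3/4$. Let $\hat a_j$ be this index, or $1$ if there is none. If $\hat a_j\ne a_j$, then $c_j(a_j)\le3/4$. By Lemma 15, the expected excess risk is at least $\alpha/24$, which is the third bound. ∎

*Proof of Corollary 6.* Take $J=k$, and encode $(j,\xi)$ by the isotropic vector $\mathbf x=\sqrt k\,e_j\otimes\xi$. Then $\theta^*=(\alpha/\sqrt k)\sum_je_j\otimes e_{a_j}$.

Let $\hat a_j$ index the vector $(\alpha/\sqrt k)e_a$ nearest to the $j$th block of $\hat\theta$. If $\hat a_j\ne a_j$, that block has squared error at least $\alpha^2/(2k)$. By Lemma 15, the average risk is at least $\alpha^2/6$. ∎

**Remark 16 (Computational security).** Lemma 15 uses privacy only for tests that accept with probability equal to the positive or negative part of $\psi_i$. These tests run the protocol $n^4$ times. For protocols that output an index $\hat{\mathbf a}$, the lemma therefore holds even if privacy is required only against randomized circuits of size polynomial in $n$ and the size of the protocol.

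### D.3 A Lower Bound from Any Family of Directions

**Proposition 17.** *Let $t\ge2\log_2n$, and fix a finitely supported feature distribution. Let $v_1,\dots,v_M$ be $[-1,1]$-valued functions of the feature, and let $w$ be a probability vector. Suppose that for each $a$ there are $h_a,h_a'\in\mathcal H$ with $\mathbb E[v_a(h_a-h_a')]\ge\Delta>0$. Put*
$$\Psi=n\max_{b\in[-1,1]^M}\mathbb E\Big|\sum_aw_ab_av_a(x)\Big|+2\sqrt n\sum_aw_a\sqrt{\mathbb E\,v_a(x)^2}.$$
*Then every residually private learner has worst-case risk at least $c\,\Delta\min\{t/n,\ 1/(\varepsilon\Psi)\}$.*

*Proof.* Let $\tau=\min\{t/(6n),\ 1/(8\varepsilon\Psi)\}$. Define $f_a(\hat h)=1$ exactly when $\mathbb E[v_a\hat h]\ge\frac12\mathbb E[v_a(h_a+h_a')]$.

Apply Lemma 14 with $I=[n]$ and the vectors $(v_a(x_i))_i$. Let $\bar p$ be the average of $p$ over $X$. By Fact 10,
$$\mathbb E_X\max_b\sum_i\Big|\sum_aw_ab_av_a(x_i)\Big|\le\Psi,$$
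since the Rademacher term equals $2\sum_aw_a\mathbb E|\sum_iz_iv_a(x_i)|$. Consequently
$$\bar p(\tau)-\bar p(-\tau)\le2\tau(\varepsilon\Psi+4/n)\le1/2.$$

If the label mean is $\tau v_a$ and $f_a=0$, then
$$R(\hat h)-R(h_a)=\tfrac\tau2\,\mathbb E[v_a(h_a-\hat h)]\ge\tau\Delta/4.$$
If the label mean is $-\tau v_a$ and $f_a=1$, the same bound holds with $h_a'$ in place of $h_a$. Averaging over $a\sim w$ and both signs, the risk is at least
$$\frac{\tau\Delta}8\big(1-\bar p(\tau)+\bar p(-\tau)\big)\ge\frac{\tau\Delta}{16}.\qquad∎$$

## E A Protocol for Few Colluders (Upper Bound in Theorem 3)

Let $\mathrm{err}(h,y)$ be the number of mistakes of $h$ on the sample.

> **Algorithm 1: Selection by exponential clocks**
>
> 1. Set $\beta=\min\{(\ln2)/t,\ \varepsilon/(8\ln(4/\delta))\}$, omitting the first term if $t=0$.
> 2. The seed consists of independent $\mathrm{Exp}(1)$ variables $e_h$, for $h\in\mathcal H_X$.
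> 3. Output the $h$ that minimizes $e_h\exp(\beta\,\mathrm{err}(h,y))$, breaking ties in a fixed order.

**Privacy Analysis.** Fix $T$ with $|T|\le t$. Let $\lambda_h=\exp(-\beta\,\mathrm{err}(h,y_{-T}))$ and $E_h=e_h/\lambda_h$. The $E_h$ are independent exponential variables with rates $\lambda_h$. Put $E_*=\min_hE_h$ and $S=\{h:E_h\le2E_*\}$.

The labels in $T$ multiply each $E_h$ by a factor in $[1,e^{\beta t}]\subseteq[1,2]$. The winner therefore always lies in $S$, and $\Phi_T$ is a function of the list $(S,(E_h)_{h\in S})$.

The support of this list does not depend on the labels. Its density there is
$$\prod_{h\in S}\lambda_he^{-\lambda_hE_h}\prod_{h\notin S}e^{-2\lambda_hE_*}.$$
Changing one honest label changes each $\ln\lambda_h$ by at most $\beta$. With $Z=E_*\sum_h\lambda_h$, the privacy loss is at most
$$\beta|S|+2(e^\beta-1)Z\le\beta(|S|+4Z).$$

The variable $Z$ is $\mathrm{Exp}(1)$. Condition on $E_*$ and on the minimizer. By memorylessness, each other $h$ lies in $S$ independently, with probability at most $\lambda_hE_*$. Hence
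$$\mathbb E\,e^{(|S|+4Z)/8}\le e^{1/8}\,\mathbb E\exp\big((e^{1/8}-1+\tfrac12)Z\big)<4.$$
By Markov's inequality, the privacy loss exceeds $8\beta\ln(4/\delta)\le\varepsilon$ with probability at most $\delta$. Algorithm 1 is therefore residually private, and Lemma 12(b) turns it into a one-message protocol.

**Utility Analysis.** The output has probability proportional to $e^{-\beta\,\mathrm{err}(h,y)}$. This distribution minimizes the expected value of $\mathrm{err}$ minus $1/\beta$ times the entropy. Comparing it with a point mass shows that its expected number of excess mistakes is at most $\ln|\mathcal H_X|/\beta$. By Fact 7, the excess risk is at most
$$C\sqrt{\frac dn}+\frac{d\ln(n+1)}{\beta n}.$$
This is the middle term of the upper bound.

For the last term, each user sends an $\varepsilon$-randomized response, and the server minimizes empirical error. This is private against every coalition. The label noise multiplies all risk differences by $\tanh(\varepsilon/2)$. Fact 7, applied to the noisy distribution, gives excess risk at most $C\varepsilon^{-1}\sqrt{d/n}$. ∎

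## F The Matrix Mechanism: Upper and Lower Bounds

### F.1 The Protocol (Upper Bound in Theorem 4)

> **Algorithm 2: Classification by the matrix mechanism [22]**
>
> 1. From $X$, compute a matrix $A$ attaining $\|H_X\|_\varepsilon$.
> 2. Factor $A=\mathbf L\mathbf R$, with columns of $\mathbf R$ of norm at most $1$ and rows of $\mathbf L$ of norm at most $\gamma_2(A)$.
> 3. Draw $\eta\sim\mathcal N(0,\sigma^2I)$, where $\sigma=2\sqrt{2\ln(2.5/\delta)}/\varepsilon$.
> 4. Output the $h\in\mathcal H_X$ that maximizes $(\mathbf L(\mathbf Ry+\eta))_h$.

**Privacy Analysis.** Every $\Phi_T$ is a function of $\mathbf R_{-T}y_{-T}+\eta$, which is $(\varepsilon,\delta/2)$-DP by Fact 8. Lemma 12(b) gives a one-message protocol for every $t$.

**Utility Analysis.** The standard bound on Gaussian maxima gives
$$\mathbb E\|\mathbf L(\mathbf Ry+\eta)-H_Xy\|_\infty\le\max_h\|(H_X-A)_h\|_1+\sigma\gamma_2(A)\sqrt{2\ln(2|\mathcal H_X|)}.$$
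The right side is at most $C\sqrt{d\log n\log(1/\delta)}\,\Gamma(\mathcal H)$. The empirical error of $h$ is $\frac12-\langle h,y\rangle/(2n)$, so the expected empirical excess error is at most this quantity divided by $n$. Fact 7 completes the bound.

**Removing the dealer.** Let $t\le n/2$. User $i$ forms $W_i=y_i\mathbf R_i+\mathcal N(0,(2\sigma^2/n)I)$, where $\mathbf R_i$ is the $i$th column. Every honest sum has noise variance at least $\sigma^2$, and the full sum has noise variance $2\sigma^2$. This is a $t$-robust summation protocol with the same risk bound.

For shuffling, each user rounds $W_i$ to a grid, reduces the grid coordinates modulo a large integer, and sends additive shares. By Fact 9, the honest shares can be simulated from the honest rounded sum, with arbitrarily small error in total variation.

To compare that sum with the Gaussian mechanism, fix one honest user and condition on the others. Their rounding errors shift this user's Gaussian by a vector that tends to zero with the mesh. Hence the sum of the rounded vectors is arbitrarily close, in total variation, to the rounding of their sum.

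A fine mesh and enough shares therefore cost at most the remaining $\delta/2$ in privacy. A fine mesh and a large modulus make the loss in accuracy arbitrarily small. ∎

### F.2 Optimality for Every Class (Lower Bound in Theorem 4)

Fact 7 gives the term $\sqrt{d/n}$. Let $X$ attain $\Gamma=\Gamma(\mathcal H)$. By duality, there is a matrix $V$ with $\langle V,H_X\rangle=\Gamma$ and $\langle V,D\rangle\le\|D\|_\varepsilon$ for all $D$.

Take $D=bz^\top$ with $\|b\|_\infty,\|z\|_\infty\le1$, so that $\gamma_2(D)\le1$. Then take $D$ with a single entry $\pm1$ in each row. These two choices give
$$\max_{\|b\|_\infty,\|z\|_\infty\le1}b^\top Vz\le\frac1\varepsilon,\qquad\sum_h\|V_h\|_\infty\le1. \tag{3}$$
Average the columns of $V$ that correspond to equal features. This preserves (3) and $\langle V,H_X\rangle$, and makes each row a function of the feature. Let the feature distribution be uniform on the $n$ entries of $X$.

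Put $g_h=\langle V_h,h-h_0\rangle$, and keep the rows with $g_h>\frac\Gamma2\|V_h\|_\infty$. By (3), the discarded rows contribute at most $\Gamma/2$. The sum $G$ of the remaining $g_h$ is therefore at least $\Gamma/2$. For the remaining rows, define
$$v_h=\frac\Gamma{2g_h}V_h,\qquad w_h=\frac{g_h}G.$$
Then $\|v_h\|_\infty\le1$ and $\mathbb E[v_h(h-h_0)]=\Gamma/(2n)$. Moreover $w_hv_h=\frac\Gamma{2G}V_h$, where $\frac\Gamma{2G}\le1$.

By (3), the first term of $\Psi$ is at most $1/\varepsilon$. By Khintchine's inequality and (3), the second is at most
$$2\sum_h\|V_h\|_2\le2\sqrt3\,\mathbb E_z\|Vz\|_1\le2\sqrt3/\varepsilon.$$
Thus $\varepsilon\Psi\le5$. Since $t\ge n/4$, Proposition 17 gives risk at least $c\Gamma/n$. ∎

### F.3 The Rate in Each Dimension (Proof of Theorem 5)

Both bounds are governed by the function
$$\omega(q)=\min\Big\{\frac nq,\ \frac1\varepsilon\sqrt{\frac nq},\ \frac{q^{(d-1)/2}}\varepsilon\Big\},\qquad q>0.$$
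Let $Q=\min\{(\varepsilon n)^{2/(d+1)},n^{1/d}\}\ge1$. The third term is nondecreasing, and it is the smallest exactly when $q\le Q$. The first two terms decrease. Therefore
$$\max_q\omega(q)=\omega(Q)=n\rho,\qquad\omega(q)\ge n\rho/2\quad\text{for }Q\le q\le2Q. \tag{4}$$

**Upper bound.** Let $\ell=\lceil\log_2n\rceil+1$. We show that every class of VC dimension at most $d$ satisfies
$$\Gamma(\mathcal H)\le120\,\ell^{5/2}n\rho. \tag{5}$$
Theorem 4 then gives the upper bound, including the one for shuffling and summation.

The norm $\|\cdot\|_\varepsilon$ does not increase when rows are repeated or deleted, or when zero columns are added. The choice $A=0$ and the two trivial factorizations of $A=D$ give
$$\|D\|_\varepsilon\le\min\Big\{\max_h\|D_h\|_1,\ \frac1\varepsilon\max_h\|D_h\|_2,\ \frac1\varepsilon\max_i\|De_i\|_2\Big\}. \tag{6}$$

Consider any $m$ columns of $H_X$. For $0\le j\le\ell$, let $N_j$ be a maximal set of labelings of these columns with pairwise Hamming distances greater than $2^{-j}m$. Take $N_0=\{h_0\}$. The set $N_\ell$ contains every labeling. By Fact 7, $|N_j|\le q_j^d$, where $q_j=30\cdot2^j$.

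For $j\ge1$, assign each $g\in N_j$ a nearest parent in $N_{j-1}$. Let $D^{(j)}$ have the rows $g-\mathrm{parent}(g)$. Each row has at most $60m/q_j$ nonzero entries, all equal to $\pm2$. The average column therefore has at most $60q_j^{d-1}$ nonzero entries.

Call a column *light* if, for every $j$, it has at most $120\ell q_j^{d-1}$ nonzero entries in $D^{(j)}$. By Markov's inequality and a union bound, at least half of the $m$ columns are light. On the light columns, (6) and (4) give
$$\|D^{(j)}\|_\varepsilon\le120\sqrt\ell\,\omega(q_j)\le120\sqrt\ell\,n\rho.$$

Each $h-h_0$ is a sum of one row from each $D^{(j)}$. The restriction of $H_X$ to the light columns thus has norm at most $120\ell^{3/2}n\rho$. Start with all columns, remove the light ones, and repeat on the rest. No columns remain after $\ell$ stages, and the triangle inequality gives (5).

**Lower bound.** Let $q$ be a power of two in $(Q,2Q]$. The features $(u,z)$ are uniform on $\mathbb F_q^{d-1}\times\mathbb F_q$. For each $a=(\theta,b)\in\mathbb F_q^{d-1}\times\mathbb F_q$, define
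$$S_a=\{(u,z):z=\langle\theta,u\rangle+b\},\qquad h_a=2\cdot\mathbf 1_{S_a}-1,\qquad v_a=\mathbf 1_{S_a}-1/q.$$

This class has VC dimension at most $d$. Indeed, membership of a point in $S_a$ is an affine equation in the $d$ coordinates of $a$. If $d+1$ such equations are consistent, then one follows from the others, so those points are not shattered.

If $S_{a'}$ is a different hyperplane with the same slope $\theta$, then $\mathbb E[v_a(h_a-h_{a'})]=2/q$. We may therefore take $\Delta=2/q$ in Proposition 17, with uniform weights.

Hyperplanes with different slopes intersect in a set of measure $q^{-2}$, so their functions $v_a$ are orthogonal. The hyperplanes with a given slope partition the space. Any combination of their $v_a$ with coefficients in $[-1,1]$ is thus the centering of a function bounded by $1$, and has second moment at most $1$.

There are $q^{d-1}$ slopes and $q^d$ hyperplanes, and $\mathbb Ev_a^2\le1/q$. Hence
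$$\Psi\le nq^{-(d+1)/2}+2\sqrt{n/q}.$$
For $t\ge n/4$, Proposition 17 gives risk at least $c\,\omega(q)/n$. By (4), this is at least $c\rho/2$.

If $d<4\log_2n$, the factor $\sqrt d$ is logarithmic, so this bound and Fact 7 prove the theorem. If $d\ge4\log_2n$, Theorem 3 gives risk at least $c\min\{1,\varepsilon^{-1}\sqrt{d/n}\}$. This suffices because $\rho\le1/(\varepsilon\sqrt n)$. ∎
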